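\documentclass{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
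\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Superexponential Convergence of Monotone Gradient Descent\\ for Separable Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large step sizes speed up gradient descent on separable logistic regression, but the fastest known guarantees either adapt the steps to the trajectory or allow the loss to oscillate. With steps fixed in advance and a loss that never increases, Kale et al.\ obtained the anytime rate $\exp(-\Omega(t^{1/3}))$. Under the same two requirements we prove the anytime rate $\exp(-\Omega(t^{p}))$ for every $p<4/3$. The schedule uses only the sample size $n$ and a lower bound $\gamma$ on the margin. When the target loss $\varepsilon$ is known, a simpler schedule reaches it monotonically in a number of steps that is polylogarithmic in $n$ and independent of $\varepsilon$. We also prove a matching lower bound: for fixed $\gamma\le1/3$, the optimal number of monotone non-adaptive steps is $\Theta(\ln^2\min\{n,1/\varepsilon\})$, and the optimal rate for such schedules that do not use $n$ is $\exp(-\Theta(\sqrt t))$.
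\end{abstract}

\section{Introduction}

The speed of gradient descent (GD) is governed by its step sizes. For an objective $\calL:\R^d\to\R$, the method is
\begin{equation}\label{eq:gd}
\bw_0=\mathbf 0,\qquad \bw_{t+1}=\bw_t-\eta_t\nabla\calL(\bw_t).
\end{equation}
Textbook theory ties $\eta_t$ to the largest curvature of $\calL$ anywhere in space. This is wasteful when the objective flattens along the trajectory. The standard example is the logistic loss
\[
\calL(\bw)=\frac1n\sum_{i=1}^n\ln\bigl(1+\exp(-y_i\bx_i^\top\bw)\bigr)
\]
on data that are linearly separable with margin $\gamma$. Its infimum is zero, and its curvature vanishes with the loss.

\citet{wu2024} showed that a large constant step accelerates GD on this problem, at the price of an initial period of oscillation. \citet{kale2026} then asked how much acceleration survives under three natural requirements. A schedule is \emph{non-adaptive} if it is fixed before the run, from global parameters of the problem. It is \emph{monotone} if the loss never increases on any admissible dataset. It is \emph{anytime} if it depends on neither the horizon nor the target accuracy. They constructed a schedule with all three properties for which
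\[
\calL(\bw_t)\le Ct^{2/3}\exp(-ct^{1/3}),
\]
where $c$ and $C$ depend on $\gamma$.

Later work has sharpened the theory of constant steps, without monotonicity and with a step chosen from the target loss $\varepsilon$. Then polylogarithmically many iterations in $1/\varepsilon$ suffice, with an exponent that depends on the rank of the data \citep{gong2026,wen2026}. Even $\bigO(n/\gamma^2)$ iterations suffice if the step exceeds a threshold that depends on the individual dataset \citep{musat2026}.

We show that monotone non-adaptive schedules can be much faster than these results suggest. The main observation is that geometrically growing steps drive the \emph{negative gradient} towards the maximum-margin direction, at a speed that can be predicted from $n$ and $\gamma$. Once the negative gradient separates the data, a step of any length increases every margin. One long step then gives any prescribed accuracy. An anytime guarantee requires infinitely many long steps, and we arrange them so that the negative gradient remains a separator throughout.

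\paragraph{Contributions.}
All bounds concern the last iterate, and the upper bounds are independent of the dimension.
\begin{enumerate}
\item \textbf{Anytime superexponential convergence (Section~\ref{sec:block}).}
For every $p\in(1,4/3)$ we give a monotone anytime schedule, depending only on $n$, $\gamma$ and $p$, with $\calL(\bw_t)\le\exp(-\Omega(t^p))$.

\item \textbf{Any accuracy in polylogarithmically many steps (Section~\ref{sec:geo}).}
A monotone schedule depending only on $n$, $\gamma$ and $\varepsilon$ reaches loss $\varepsilon$ in
$\bigO\bigl(\gamma^{-2}\ln^2(2n/\gamma)+\gamma^{-4}\ln(2n/\gamma)\bigr)$ steps. Only its last step depends on $\varepsilon$.

\item \textbf{The rate when only the margin is known (Section~\ref{sec:margin}).}
The schedule of \citet{kale2026} does not use $n$. With exactly their information, an increasing monotone anytime schedule gives $\calL(\bw_t)\le(4+\gamma^2t)\exp(-\gamma\sqrt{t/8})$.

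\item \textbf{A matching lower bound (Section~\ref{sec:lower}).}
Every monotone non-adaptive schedule has worst-case loss at least $\exp(-C\sqrt t)$ for $1\le t\le c\ln^2n$. For fixed $\gamma\le1/3$, the second result is therefore optimal in $n$, and the exponent $1/2$ in the third is optimal.
\end{enumerate}

\paragraph{Organization of the paper:}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:main} defines the schedules and states the theorems with proof sketches. Section~\ref{sec:conc} lists open questions. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:adapted}.

\section{Related Works}\label{sec:rel}

The closest work is that of \citet{kale2026}. From it we take the idea of defining each step from an a priori bound that involves the sum of the earlier steps.

For constant steps, \citet{wu2024} proved an $\widetilde\bigO(1/T^2)$ bound at a known horizon $T$. \citet{crawshaw2026} showed that in dimension two the number of steps can be made independent of $\varepsilon$. \citet{gong2026} and \citet{wen2026} obtained polylogarithmic bounds in any dimension. The latter prove that, for fixed $n$ and small $\gamma$, the oscillations last $\Theta((\ln\eta)^{\min\{n,d\}-2})$ steps in the worst case. \citet{musat2026}, building on the perceptron limit of \citet{tyurin2025}, reach any accuracy in $\bigO(n/\gamma^2)$ steps, also for multiclass problems. Their step size depends on a further quantity of the dataset, and they show that such a dependence is unavoidable for constant steps when $d\ge3$. For two classes, our Theorem~\ref{thm:finite} removes this dependence, keeps the loss monotone, and reduces $n$ to $\ln^2n$. Its dependence on $\gamma$ is worse, so their step count is smaller when $n\lesssim\gamma^{-2}$. Table~\ref{tab:compare} summarizes the comparison.

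\begin{table}[t]
\centering\small
\begin{tabular}{lllcc}
\toprule
 & Steps to reach loss $\varepsilon$ & Schedule uses & Monotone & Anytime\\
\midrule
\citet{kale2026} & $\bigO(\ln^3(1/\varepsilon))$ & $\gamma$ & yes & yes\\
\citet{wen2026}, $n,d\ge3$ & $\bigO_n(\ln^{\min\{n,d\}-2}(1/\varepsilon))$ & $n,d,\gamma,\varepsilon$ & no & no\\
\citet{musat2026} & $\bigO(n)$ & dataset, $\varepsilon$ & no & no\\
\midrule
Theorem~\ref{thm:sqrt} & $\bigO(\ln^2(1/\varepsilon))$ & $\gamma$ & yes & yes\\
Theorem~\ref{thm:finite} & $\bigO(\ln^2n)$ & $n,\gamma,\varepsilon$ & yes & no\\
Theorem~\ref{thm:anytime}, $1<p<4/3$ & $\bigO\bigl(\ln^2n+\ln^{1-1/p}(n)\ln^{1/p}(1/\varepsilon)\bigr)$ & $n,\gamma$ & yes & yes\\
\bottomrule
\end{tabular}
\caption{Guarantees for non-adaptive GD, with $\gamma$ and $p$ treated as constants.}
\label{tab:compare}
\end{table}

Steps that adapt to the current loss were studied by \citet{nacson2019}, \citet{ji2021} and \citet{axiotis2023}; the last two obtain linear convergence. With large adaptive steps, \citet{zhang2025minimax} reach any accuracy in $1/\gamma^2$ steps. This is fewer than in Theorem~\ref{thm:finite}, but it concerns an averaged iterate and permits oscillation. Momentum gives $\exp(-\Omega(t^2))$ for the exponential loss \citep{ji2021fast}. These methods lie outside the class studied here.

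Our analysis owes two ideas to the literature on implicit bias. \citet{ji2021} view GD as mirror descent on a dual margin problem and prove convergence of the dual variables. We use an unnormalized form of this view, in which a geometric schedule replaces division by the loss. Measuring the trajectory against a maximum-margin ray goes back to \citet{soudry2018}.

Our long steps descend from Chebyshev step sizes \citep{young1953}. Stable recursive orderings are due to \citet{lebedev1971}, and \citet{agarwal2021} analyze them through bounds on partial products, as we do. Recent work studies Chebyshev methods under Hessian variation \citep{pasechnyuk2026} and inside an adaptive rule for nonconvex problems \citep{liu2026}. Recursive schedules for general smooth convex functions were developed by \citet{altschuler2025}, and \citet{zhang2025anytime} made them anytime by concatenating blocks of growing order. We borrow that concatenation. Our blocks are different: they are designed to tolerate small \emph{relative} changes of curvature, the kind that the logistic loss exhibits \citep{bach2010}. The exponent $4/3$ also arises, from a similar balance between the size and the number of long steps, in the anytime lower bound of \citet{tsai2026} for smooth convex functions. That bound does not apply to our problem.

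\section{Step-Size Schemes for Logistic Loss}\label{sec:main}

We build the schedule in three stages. The first separates the data, the second turns the negative gradient into a separator, and the third inserts long steps. Each stage gives a theorem of its own.

\subsection{Preliminaries}

\paragraph{Notations.}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\bz_i=y_i\bx_i$ and call $\bz_i^\top\bw$ the $i$th margin of $\bw$. The matrix $\bZ$ has rows $\bz_i^\top$, and $\bK=\bZ\bZ^\top$. We put $\ell(m)=\ln(1+e^{-m})$ and $\Sigma_t=\sum_{s<t}\eta_s$.

\begin{assumption}\label{ass}
For all $i$ we have $\|\bz_i\|\le1$ and $\bz_i^\top\bw^\star\ge\gamma$, where $\bw^\star$ is a unit vector and $\gamma\in(0,1]$.
\end{assumption}

Let $\calD(n,\gamma)$ be the class of datasets of $n$ points, in any dimension and with repetitions allowed, that satisfy Assumption~\ref{ass}. The number $\gamma$ need not be the maximum margin.

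\paragraph{Properties of the Logistic Loss.}
As in \citet{wu2024}, we use the gradient potential $G(\bw)=\frac1n\sum_i|\ell'(\bz_i^\top\bw)|$. The inequalities $\ell''\le|\ell'|\le\ell$ and Assumption~\ref{ass} give
\begin{equation}\label{eq:props}
\gamma G\le\|\nabla\calL\|\le G\le\calL,\qquad
\mathbf 0\preceq\nabla^2\calL\preceq G\,\bI,\qquad
G(\bw')\le e^{\|\bw'-\bw\|}G(\bw).
\end{equation}
The following consequence is proved in Appendix~\ref{app:adapted}.

\begin{lemma}\label{lem:stable}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\eta_tG(\bw_t)\le1/3$, then $\calL(\bw_{t+1})\le\calL(\bw_t)$.
\item If $\eta_sG(\bw_s)\le1/3$ for all $s<t$, then, with $S=e+\gamma^2\Sigma_t$,
\[
G(\bw_t)\le\frac{5\ln S}{S},\qquad \calL(\bw_t)\le\frac{4\ln^2S}{S},\qquad \|\bw_t\|\le\frac{3\ln S}{\gamma}.
\]
\end{enumerate}
\end{lemma}

\subsection{Analysis with a Margin-Only Schedule}\label{sec:margin}

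\citet{kale2026} bound the curvature by the loss and maintain $\eta_t\calL(\bw_t)\le1$. Lemma~\ref{lem:stable} bounds the curvature by a quantity that is smaller by one logarithm. This allows the increasing schedule
\begin{equation}\label{eq:schedA}
S_0=e,\qquad \eta_t=\frac{S_t}{15\ln S_t},\qquad S_{t+1}=S_t+\gamma^2\eta_t.
\end{equation}

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{ass}, GD with the schedule \eqref{eq:schedA} has non-increasing loss, and for all $t\ge0$,
\[
\calL(\bw_t)\le\frac{4\ln^2S_t}{S_t}\le(4+\gamma^2t)\exp\bigl(-\gamma\sqrt{t/8}\bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:stable} gives $\eta_tG(\bw_t)\le1/3$ by induction, and $\ln^2S_t$ grows by $\Theta(\gamma^2)$ at each step. See Appendix~\ref{app:margin}.
\end{proof}

The change of invariant is necessary. A schedule that ensures $\eta_t\calL(\bw_t)\le1$ for every $n$ cannot improve on the exponent $1/3$ (Remark~\ref{rem:third}).

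\subsection{Analysis with a Geometric Schedule}\label{sec:geo}

Once the loss is well below $1/n$, every point lies in the exponential tail of $\ell$, and the steps can grow faster. Define
\begin{equation}\label{eq:params}
\rho=\frac{\gamma^2}{8},\qquad R=\frac{n}{\rho^2},\qquad T_1=\min\{t:\ S_t\ge24R\ln^2S_t\},\qquad \mu=\ln S_{T_1}.
\end{equation}
These numbers depend only on $n$ and $\gamma$. We check in Appendix~\ref{app:margin} that
\begin{equation}\label{eq:mu}
7+\ln n\le\mu=\bigO(\ln(2n/\gamma)),\qquad T_1\le8\mu^2/\gamma^2.
\end{equation}
We use \eqref{eq:schedA} for the first $T_1$ steps and continue with
\begin{equation}\label{eq:schedB}
\eta_{T_1+t}=h_t\,R\,e^{\rho H_t},\qquad H_t=\sum_{s=0}^{t-1}h_s,\qquad t\ge0,
\end{equation}
where the multipliers $h_t>0$ are fixed in advance. The choice $h_t=1$ gives geometric growth.

\begin{theorem}\label{thm:finite}
Let $\varepsilon\in(0,1)$ and $T_2=\lceil8\mu/\rho^2\rceil$. In \eqref{eq:schedB}, take $h_t=1$ for $t<T_2$ and $h_{T_2}=(4/\rho)\ln(1/\varepsilon)$. Under Assumption~\ref{ass},
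\[
\calL(\bw_0)\ge\calL(\bw_1)\ge\dots\ge\calL(\bw_T)\qquad\text{and}\qquad\calL(\bw_T)\le\varepsilon,
\]
where
\[
T=T_1+T_2+1=\bigO\Bigl(\frac{\ln^2(2n/\gamma)}{\gamma^2}+\frac{\ln(2n/\gamma)}{\gamma^4}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $\bb$ be the shortest vector whose margins are all at least $\rho$. Up to an exponentially small error, the weights $q_{t,i}=\frac Rn\exp(\rho H_t-\bz_i^\top\bw_{T_1+t})$ follow entropic mirror descent, with steps $h_t$, on the dual of the problem that defines $\bb$. With unit multipliers the dual gap is at most $\mu/t$. The direction $-Re^{\rho H_t}\nabla\calL(\bw_{T_1+t})$ is therefore within $\bigO(\sqrt{\mu/t})$ of $\bb$. At $t=T_2$ its margins are all at least $\rho/4$, so the last step adds at least $\ln(1/\varepsilon)$ to every margin. See Appendix~\ref{app:geo}.
\end{proof}

\subsection{Analysis with a Block Schedule}\label{sec:block}

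After the last step of Theorem~\ref{thm:finite} we no longer control the gradient, so that step cannot simply be repeated. As long as the weights $q_{t,i}$ have bounded sum, however, the loss is $\bigO(e^{-\rho H_t})$. We therefore look for multipliers that keep the weights under control while $H_t$ grows superlinearly.

Fix $p\in(1,4/3)$. For an odd integer $k\ge5$, set
\[
\Lambda=\frac{k^2+2}{3},\qquad \alpha=\log_k\Lambda\in(1,2),\qquad \beta=\frac{1-1/p}{1-1/\alpha}.
\]
Since $\alpha\to2$ as $k\to\infty$, we can fix $k=k(p)$ with $\beta<1/2$. Define blocks of multipliers by $W_0=(1)$ and
\begin{equation}\label{eq:words}
W_{j+1}=\Bigl(W_j,\ \Lambda^j\cot^2\tfrac{\pi}{k},\ W_j,\ \Lambda^j\cot^2\tfrac{2\pi}{k},\ \dots,\ W_j,\ \Lambda^j\cot^2\tfrac{(k-1)\pi}{k},\ W_j\Bigr).
\end{equation}
Since $\sum_{i=1}^{k-1}\cot^2(i\pi/k)=(k-1)(k-2)/3$, the block $W_j$ has $2k^j-1$ entries with sum $\Lambda^j$.

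Let $H_\ast=\lceil C_\ast\mu/\rho^2\rceil$, where $C_\ast$ is a large constant depending only on $p$. The \emph{block schedule} is \eqref{eq:schedB} with $h_t=1$ for $t<H_\ast$, followed by an infinite concatenation of blocks. The block that starts at time $t$ is
\begin{equation}\label{eq:J}
W_J\qquad\text{with}\qquad J=\bigl\lfloor\beta\log_\Lambda(H_t/H_\ast)\bigr\rfloor.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:anytime}
For every $p\in(1,4/3)$ there are $C_\ast,c_p>0$, depending only on $p$, such that under Assumption~\ref{ass} GD with the block schedule satisfies the following.
\begin{enumerate}
\item $\calL(\bw_{t+1})\le\calL(\bw_t)$ for all $t\ge0$.
\item The bound of Theorem~\ref{thm:sqrt} holds up to time $T_1$, and for all $t\ge0$,
\[
\calL(\bw_{T_1+t})\le\frac1n\exp\Bigl(-c_p\,\gamma^2t\,\max\{1,\ t/H_\ast\}^{p-1}\Bigr).
\]
\end{enumerate}
Here $T_1=\bigO(\gamma^{-2}\ln^2(2n/\gamma))$ and $H_\ast=\bigO_p(\gamma^{-4}\ln(2n/\gamma))$. In particular, $\calL(\bw_t)\le\exp(-\Omega(t^p))$ uniformly over $\calD(n,\gamma)$.
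\end{theorem}

\begin{proof}[Proof sketch]
Consider a block with sum $B$ that starts at $H_t=H$, and treat $n$ and $\gamma$ as constants. The dual gap is $\bigO(1/H)$, so the logarithms of the non-negligible weights start out moving at speed $\bigO(H^{-1/2})$. Since $B\ll\sqrt H$, one expects these weights, and with them the curvature, to change by only a small relative amount during the block.

On a quadratic, the block contracts at least as much as a proximal step of length $B$. The main technical step shows that comparable progress is made under relative perturbations of size $1/\mathrm{polylog}(B)$. An induction within the block then confirms that the perturbations are this small, and that every margin increases at every step. A Lyapunov function carries the bound on the dual gap to the next block.

Finally, a block adds $B\asymp H^\beta$ to $H$ in $\bigO(B^{1/\alpha})$ steps, which gives $H_t=\Omega(t^p)$. See Appendix~\ref{app:block}.
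\end{proof}

\subsection{A Lower Bound for Monotone Schedules}\label{sec:lower}

Both fast schedules begin with about $\ln^2n$ slower steps. The next theorem shows that every monotone non-adaptive schedule must do so.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\gamma\le1/3$ and $1\le T\le c\ln^2n$. Suppose that the steps $\eta_0,\dots,\eta_{T-1}\ge0$ give $\calL(\bw_0)\ge\dots\ge\calL(\bw_T)$ on every dataset in $\calD(n,\gamma)$. Then some dataset in $\calD(n,\gamma)$ has
\[
\calL(\bw_T)\ge\exp(-C\sqrt T).
\]
\end{theorem}

\begin{proof}[Proof sketch]
For each $t$ we use three groups of points. A large group keeps a second group, of relative size about $\ln(\Sigma_t)/\Sigma_t$, misclassified at time $t$. A third group is placed, by continuity, so that its margin at time $t$ equals a fixed constant. A step much longer than $\Sigma_t/\ln\Sigma_t$ then increases the loss. It follows that $\ln\Sigma_T=\bigO(\sqrt T)$, and a two-group example has loss $\Omega(1/(e+\Sigma_T))$. See Appendix~\ref{app:lower}.
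\end{proof}

\begin{corollary}\label{cor:minimax}
Fix $\gamma\le1/3$. For $n\ge2$ and $\varepsilon\le1/2$, the least number of steps in which a monotone non-adaptive schedule can guarantee loss at most $\varepsilon$ on $\calD(n,\gamma)$ is $\Theta(\ln^2\min\{n,1/\varepsilon\})$. Among monotone schedules that depend only on $\gamma$, the optimal rate, in the worst case over all sample sizes, is $\exp(-\Theta(\sqrt t))$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:sqrt} and~\ref{thm:finite}. At least one step is needed, since $\calL(\mathbf 0)=\ln2>\varepsilon$. Theorem~\ref{thm:lower} then gives $T>c\ln^2n$ or $T\ge C^{-2}\ln^2(1/\varepsilon)$. For the last claim, apply Theorem~\ref{thm:lower} with $n$ large.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

On separable logistic regression, GD converges superexponentially with steps that are fixed in advance and never increase the loss. For a fixed margin we have also determined the optimal number of such steps for a known target, and the optimal rate when the sample size is unknown.

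We do not know whether the anytime exponent $4/3$ is optimal, and our bounds do not match in their dependence on $\gamma$. The results assume exact gradients and exact arithmetic, and the constants, some of which are very large, have not been optimized. The effect of rounding on the long steps, and analogues for stochastic gradients, remain to be studied.

\appendix

\section{Main Proofs}\label{app:main}

\subsection{Analysis with a Margin-Only Schedule}\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
We have $S_t=e+\gamma^2\Sigma_t$. If $\eta_sG(\bw_s)\le1/3$ for all $s<t$, then Lemma~\ref{lem:stable} gives $G(\bw_t)\le5\ln(S_t)/S_t=1/(3\eta_t)$. By induction, this holds for all $t$. Monotonicity and the first bound follow from the same lemma.

Put $\lambda_t=\ln S_t\ge1$. Then $\lambda_{t+1}-\lambda_t=\ln(1+x)$ with $x=\gamma^2/(15\lambda_t)\le1/15$. This increment lies between $\gamma^2/(16\lambda_t)$ and $\gamma^2/(15\lambda_t)$. Hence $\gamma^2/8\le\lambda_{t+1}^2-\lambda_t^2\le\gamma^2/7$, and
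\begin{equation}\label{eq:Sgrowth}
1+\gamma^2t/8\le\ln^2S_t\le1+\gamma^2t/7.
\end{equation}
This gives the second bound.
\end{proof}

We now verify \eqref{eq:mu}. Since $S_{T_1}\ge24R\ge1536n$, we have $\mu\ge7+\ln n$. Since $\ln^2S\le3\sqrt S$ for $S\ge1$, minimality of $T_1$ gives $S_{T_1}\le2S_{T_1-1}\le2(72R)^2$. The bound on $T_1$ follows from \eqref{eq:Sgrowth}.

\subsection{Analysis with a Geometric Schedule}\label{app:geo}

\paragraph{Dual variables.}
Write $\bar\bw_t=\bw_{T_1+t}$. For arbitrary multipliers in \eqref{eq:schedB}, define
\[
q_{t,i}=\frac Rn\exp(\rho H_t-\bz_i^\top\bar\bw_t),\qquad
\tilde q_{t,i}=\frac{q_{t,i}}{1+\exp(-\bz_i^\top\bar\bw_t)},\qquad
\omega_t=\rho^2e^{-\rho H_t}.
\]
The GD update becomes $\bar\bw_{t+1}=\bar\bw_t+h_t\bZ^\top\tilde\bq_t$, and
\begin{equation}\label{eq:lossq}
G(\bar\bw_t)\le\calL(\bar\bw_t)\le\|\bq_t\|_1\,e^{-\rho H_t}/R.
\end{equation}
Put $\br_t=\rho\one-\bK\bq_t$ and $\be_t=\bK(\bq_t-\tilde\bq_t)$. We have $\exp(-\bz_i^\top\bar\bw_t)=\omega_tq_{t,i}$ and $|K_{ij}|\le1$. Taking logarithms entrywise,
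\begin{equation}\label{eq:dual}
\ln\bq_{t+1}=\ln\bq_t+h_t(\br_t+\be_t),\qquad \|\be_t\|_\infty\le\omega_t\|\bq_t\|_1^2.
\end{equation}

Let $\bb$ minimize $\|\bb\|$ subject to $\bZ\bb\ge\rho\one$, and let $\bdel=\bZ\bb-\rho\one$. Since $(\rho/\gamma)\bw^\star$ is feasible, $\|\bb\|\le\rho/\gamma=\gamma/8$ and $0\le\delta_i\le1$. The optimality conditions give $\bq^\star\ge0$ with
\[
\bb=\bZ^\top\bq^\star,\qquad \bdel^\top\bq^\star=0,\qquad \|\bq^\star\|_1=\|\bb\|^2/\rho\le1/8.
\]
With $\bg_t=\bb-\bZ^\top\bq_t$ we have
\begin{equation}\label{eq:r}
\br_t=\bZ\bg_t-\bdel.
\end{equation}
Since $\bK\tilde\bq_t=\rho\one-\br_t-\be_t$, every margin satisfies
\begin{equation}\label{eq:margins}
\bz_i^\top(\bar\bw_{t+1}-\bar\bw_t)\ge h_t\bigl(\rho-\|\bg_t\|-\|\be_t\|_\infty\bigr).
\end{equation}

\paragraph{Lyapunov function.}
For $\bq>0$ define the dual gap and the relative entropy, with $0\ln0=0$:
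\begin{align*}
\Delta(\bq)&=\tfrac12\|\bb-\bZ^\top\bq\|^2+\bdel^\top\bq=\tfrac12\bq^\top\bK\bq-\rho\one^\top\bq+\tfrac12\|\bb\|^2,\\
\Phi(\bq)&=\sum_i\bigl(q_i^\star\ln(q_i^\star/q_i)-q_i^\star+q_i\bigr).
\end{align*}
Both are nonnegative, and $\nabla\Delta(\bq_t)=-\br_t$. We track
\[
\Psi_t=\Phi(\bq_t)+(H_t+2)\,\Delta(\bq_t).
\]
Two identities will be used. If $q_i'=q_ie^{x_i}$, then
\begin{equation}\label{eq:Phi}
\Phi(\bq')-\Phi(\bq)=\sum_i(q_i-q_i^\star)x_i+\sum_iq_i(e^{x_i}-1-x_i).
\end{equation}
By \eqref{eq:r}, for any times $s$ and $t$,
\begin{equation}\label{eq:inner}
(\bq_s-\bq^\star)^\top\br_t=-\bg_s^\top\bg_t-\bdel^\top\bq_s
=-\Delta(\bq_s)-\tfrac12\|\bg_s\|^2-\bg_s^\top(\bg_t-\bg_s).
\end{equation}

The next lemma covers unit multipliers.

\begin{lemma}\label{lem:unit}
All margins of $\bar\bw_0$ are positive. If $h_s=1$ for all $s<t$, then $\|\bq_t\|_1\le1/3$, $\Psi_t\le\mu$, and $\calL(\bar\bw_0)\ge\dots\ge\calL(\bar\bw_t)$. In particular, $\|\bg_t\|^2\le2\mu/(t+2)$.
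\end{lemma}

\begin{proof}
\emph{Initial values.}
Theorem~\ref{thm:sqrt} gives $\calL(\bar\bw_0)\le1/(6R)$. Each individual loss is thus below $\ln2$, so each margin is positive. Since $e^{-m}\le2\ell(m)$ for $m\ge0$, we get $\|\bq_0\|_1\le1/3$. Next, $\ln(1/q_{0,i})\le\bz_i^\top\bar\bw_0$, and $\|\bar\bw_0\|\le3\mu/\gamma$ by Lemma~\ref{lem:stable}. Therefore
\[
\Phi(\bq_0)\le\bb^\top\bar\bw_0+\tfrac13\le\tfrac38\mu+\tfrac13,\qquad
\Delta(\bq_0)\le\tfrac1{18}+\tfrac1{128},\qquad
\Psi_0\le\tfrac38\mu+\tfrac12.
\]

\emph{Total weight.}
Suppose that $h_s=1$ and $Q=\|\bq_s\|_1\le1/3$. Then $\|\br_s\|_\infty\le1/2$ and $\|\be_s\|_\infty\le\omega_s/9$. Let $\hat q_i=q_{s,i}\exp(r_{s,i})$ and $\bv=\bZ^\top\bq_s$, so that $\gamma Q\le\|\bv\|\le Q$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\|\hat\bq\|_1=e^\rho\sum_iq_{s,i}e^{-\bz_i^\top\bv}
\le e^\rho\bigl(Q-(1-Q)\|\bv\|^2\bigr)
\le e^\rho\bigl(Q-\tfrac23\gamma^2Q^2\bigr)
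\le\tfrac13e^{-7\rho/9}.
\]
The last step uses that $Q-\frac23\gamma^2Q^2$ increases on $[0,1/3]$. Since $q_{s+1,i}=\hat q_i\exp(e_{s,i})$, it follows that $\|\bq_{s+1}\|_1\le1/3$ and $\|\bq_{s+1}-\hat\bq\|_1\le\omega_s/9$. By \eqref{eq:lossq}, $\eta_{T_1+s}G(\bar\bw_s)\le1/3$, so the step does not increase the loss.

\emph{Change of $\Psi$.}
Let $V=\sum_iq_{s,i}r_{s,i}^2$. For $0<|x|\le1/2$ we have $3/4\le(e^x-1)/x\le4/3$. By Cauchy--Schwarz,
\[
\Delta(\hat\bq)-\Delta(\bq_s)\le-\br_s^\top(\hat\bq-\bq_s)+\tfrac12\|\hat\bq-\bq_s\|_1^2
\le-\tfrac34V+\tfrac89QV\le-\tfrac13V.
\]
By \eqref{eq:Phi} and \eqref{eq:inner}, $\Phi(\hat\bq)-\Phi(\bq_s)\le-\Delta(\bq_s)+V$.

Passing from $\hat\bq$ to $\bq_{s+1}$ changes $\Delta$ by at most $\omega_s$, because $\|\nabla\Delta\|_\infty\le1$ on the segment between them. It changes $\Phi$ by at most $\|\bq_{s+1}-\hat\bq\|_1+\|\bq^\star\|_1\|\be_s\|_\infty\le\omega_s$. As $H_s=s$,
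\[
\Psi_{s+1}-\Psi_s\le V+\omega_s+(s+3)(-V/3+\omega_s)\le(s+4)\,\omega_s.
\]
Since $\rho/(1-e^{-\rho})\le9/8$, we have $\sum_{s\ge0}(s+4)\rho^2e^{-\rho s}\le\frac{81}{64}+\frac{27}{64}<2$. Thus $\Psi_t\le\frac38\mu+\frac52\le\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Theorem~\ref{thm:sqrt} and Lemma~\ref{lem:unit}, the loss is non-increasing up to time $T_1+T_2$. It is then at most $1/(6R)$, so all margins are positive. Moreover $\|\bg_{T_2}\|\le\rho/2$ and $\|\be_{T_2}\|_\infty\le\rho^2\le\rho/4$. By \eqref{eq:margins}, the last step increases every margin by at least $h_{T_2}\rho/4=\ln(1/\varepsilon)$. Every individual loss therefore decreases and ends below $\varepsilon$. The bound on $T$ follows from \eqref{eq:mu}.
\end{proof}

\subsection{Analysis with a Block Schedule}\label{app:block}

In this subsection $C$ denotes a constant that depends only on $p$ and $k=k(p)$ and may change from line to line. It never depends on $C_\ast$.

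Let $a_1,a_2,\dots$ be the infinite sequence that has every $W_j$ as a prefix. Put $d_0=1$ and $d_j=2k^{j-1}$ for $j\ge1$. The \emph{level} of a position $t\ge1$ is the largest $j$ such that $d_j$ divides $t$. By \eqref{eq:words}, each $W_j$ is a palindrome, and the entries strictly between two consecutive multiples of $d_{j+1}$ form a copy of $W_j$. Since $k$ is odd, $k^{-2}\le\cot^2(i\pi/k)\le\Lambda$ for $0<i<k$. Hence
\begin{equation}\label{eq:size}
k^{-2}\le a_t\le\Lambda^j\le\Lambda d_j^\alpha\qquad\text{if $t$ has level $j$.}
\end{equation}
For $0\le s<t$ and $\lambda\in[0,1]$, define
\[
P_{s,t}(\lambda)=\prod_{s<r<t}(1-a_r\lambda),\qquad P_j=P_{0,\,2k^j}.
\]
Thus $P_j$ describes the effect of $W_j$ on a quadratic of curvature $\lambda$. We first compare it with a proximal step.

\begin{lemma}[Whole blocks]\label{lem:whole}
Let $\zeta_j=(1+\Lambda^j\lambda)P_j(\lambda)$. Then $0\le\zeta_j\le1$ for all $j$. If $\Lambda^j\lambda\ge1$, then $\zeta_{j+1}\le\zeta_j^k/2$.
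\end{lemma}

\begin{proof}
We may assume $\lambda>0$. We have $\zeta_0=1-\lambda^2$. Write $x=\Lambda^j\lambda=\tan^2\phi$ with $\phi\in(0,\pi/2)$. Comparing roots and linear terms gives the polynomial identity
\[
\operatorname{Im}(1+\sqrt{-1}\,y)^k=ky\prod_{i=1}^{(k-1)/2}\bigl(1-y^2\cot^2(i\pi/k)\bigr).
\]
Squaring it at $y=\tan\phi$ gives $\prod_{i=1}^{k-1}(1-x\cot^2(i\pi/k))=(1+x)^k\sin^2(k\phi)/(k^2x)$. By \eqref{eq:words},
\[
\zeta_{j+1}=\zeta_j^k\,F,\qquad F=\frac{\sin^2(k\phi)}{k^2}\bigl(\cot^2\phi+\Lambda\bigr)\ge0.
\]
If $\phi\ge\pi/k$, then $F\le\pi^{-2}+9/25<1/2$. This covers the case $x\ge1$.

If $\phi<\pi/k$, use the classical identity $k^2\csc^2(k\phi)=\sum_{i=0}^{k-1}\csc^2(\phi+i\pi/k)$. The terms with $i\ge1$ sum to an even convex function on $(-\pi/k,\pi/k)$, whose value at $0$ is $(k^2-1)/3$. Hence $k^2\csc^2(k\phi)\ge\csc^2\phi+(k^2-1)/3=\cot^2\phi+\Lambda$, that is, $F\le1$.
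\end{proof}

From now on fix $J\ge0$ and write
\[
B=\Lambda^J,\qquad M=2k^J,\qquad\text{so that}\qquad W_J=(a_1,\dots,a_{M-1}),\qquad 2B\le M^\alpha\le4B.
\]
The next lemma bounds the propagation of an error from one position of the block to a later one.

\begin{lemma}[Partial products]\label{lem:partial}
For $0\le s<t\le M$ and $\lambda\in[0,1]$,
\[
|P_{0,t}(\lambda)|\le C,\qquad
(\lambda+B^{-1})|P_{0,t}(\lambda)|\le Ct^{-\alpha},\qquad
(\lambda+B^{-1})|P_{s,t}(\lambda)|\le C\,U(s,t),
\]
where $U(s,t)=(t-s)^{-\alpha}+\sum_{s<r<t}(t-r)^{-\alpha}a_r(r-s)^{-\alpha}$.
\end{lemma}

\begin{proof}
We first show that for all $t\ge1$,
\begin{equation}\label{eq:prefix}
|P_{0,t}(\lambda)|\le C(1+t^\alpha\lambda)^{-3}.
\end{equation}
This is trivial for $t=1$. Otherwise choose $j$ with $2k^j\le t<2k^{j+1}$. A prefix of $W_{i+1}$ consists of copies of $W_i$, at most $k-1$ entries of level $i+1$, and a prefix of $W_i$. Applying this repeatedly, we split $(a_1,\dots,a_{t-1})$ into whole blocks, at least one of which is $W_j$, and at most $k-1$ further entries of each level $1,\dots,j+1$. By Lemma~\ref{lem:whole} and \eqref{eq:size},
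\[
(1+t^\alpha\lambda)^3|P_{0,t}(\lambda)|\le\zeta_j\,(1+4\Lambda^{j+1}\lambda)^3\prod_{i=1}^{j+1}(1+\Lambda^i\lambda)^{k-1}.
\]
Let $m$ be the number of $i\in\{0,\dots,j\}$ with $\Lambda^i\lambda\ge1$. Then $\Lambda^j\lambda\le\Lambda^m$, so the right side is at most $\zeta_j\exp(C(m+1)^2)$. Lemma~\ref{lem:whole} gives $\zeta_j\le1$, and $\zeta_j\le2^{-k^{m-2}}$ if $m\ge2$. The right side is thus bounded uniformly in $m$, which proves \eqref{eq:prefix}.

Now put $X=(t-s)^\alpha\lambda$. Since $(t-s)^\alpha\le4B$,
\begin{equation}\label{eq:shift}
\lambda+B^{-1}\le4(t-s)^{-\alpha}(1+X).
\end{equation}
The first two claims follow from \eqref{eq:prefix} and \eqref{eq:shift}.

For the third claim, suppose first that no position in $(s,t)$ has positive level. Then $t-s\le2$ and $|P_{s,t}|\le1$, and the claim is clear. Otherwise let $j\ge1$ be the highest level in $(s,t)$. The positions $r_1<\dots<r_m$ of that level are consecutive multiples of $d_j$, and $m\le k-1$. They cut $(s,t)$ into at most $k$ gaps. Each gap is a prefix of $W_{j-1}$, possibly reversed, so a gap whose endpoints are at distance $N$ contributes the factor $P_{0,N}(\lambda)$.

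For $i\ge2$, combine the factor $|1-a_{r_i}\lambda|\le\Lambda(1+d_j^\alpha\lambda)$ with the gap to its left, which has $N=d_j$. By \eqref{eq:prefix}, every gap still contributes at most $C(1+N^\alpha\lambda)^{-2}$. Some gap has $N\ge(t-s)/k$. Hence
\[
|P_{s,t}(\lambda)|\le C(1+X)^{-2}(1+a_{r_1}\lambda).
\]
Using \eqref{eq:shift} and $\lambda/(1+X)\le(t-s)^{-\alpha}$, we conclude that
\[
(\lambda+B^{-1})|P_{s,t}(\lambda)|\le C\bigl((t-s)^{-\alpha}+a_{r_1}(t-s)^{-2\alpha}\bigr)\le C\,U(s,t).\qedhere
\]
\end{proof}

Each error produces further errors later in the block. The following sequence bounds their total effect. Put $\Gamma_0=8\Lambda\sum_{i\ge1}i^{-\alpha}$ and $\Gamma=2\Gamma_0(J+1)$, and define
\begin{equation}\label{eq:Y}
Y_t=t^{-\alpha}+\frac1\Gamma\sum_{0<s<t}(t-s)^{-\alpha}a_sY_s,\qquad1\le t\le M.
\end{equation}

\begin{lemma}[Accumulated errors]\label{lem:Y}
For $1\le t\le M$ we have $Y_t\ge t^{-\alpha}\ge1/(4B)$, and
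\[
\sum_{0<s<t}U(s,t)\,a_sY_s\le2\Gamma^2Y_t,\qquad Y_M\le\frac1B,\qquad\sum_{0<s<M}a_sY_s\le\Gamma.
\]
\end{lemma}

\begin{proof}
The lower bound is immediate. By \eqref{eq:Y}, $\sum_{0<s<t}(t-s)^{-\alpha}a_sY_s\le\Gamma Y_t$. Applying this once to the first term of $U$ and twice to the second bounds the first sum by $(\Gamma+\Gamma^2)Y_t$.

For the other two claims it suffices to prove $Y_M\le2M^{-\alpha}$. Indeed $2M^{-\alpha}\le1/B$, and \eqref{eq:Y} gives $Y_M\ge M^{-\alpha}(1+\Gamma^{-1}\sum_{0<s<M}a_sY_s)$.

Give a chain of integers $s_0<s_1<\dots<s_m$ the weight
\[
\prod_{i=1}^m(s_i-s_{i-1})^{-\alpha}\prod_{i=1}^{m-1}\frac{a_{s_i}}{\Gamma}.
\]
Then $Y_M$ is the total weight of the chains from $0$ to $M$. For multiples $s<t$ of $d_j$, let $F_j(s,t)$ be the total weight of the chains from $s$ to $t$ whose interior points all have level below $j$. We claim that for $0\le j\le J+1$,
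\[
F_j(s,t)\le c_j(t-s)^{-\alpha},\qquad\text{where}\quad1/c_j=1-j\Gamma_0/\Gamma.
\]
This holds for $j=0$. If $s<t$ are multiples of $d_j$, then
\begin{equation}\label{eq:conv}
\sum_{s<r<t,\ d_j\mid r}(r-s)^{-\alpha}\,\Lambda d_j^\alpha\,(t-r)^{-\alpha}\le\Gamma_0(t-s)^{-\alpha},
\end{equation}
because one of $r-s$ and $t-r$ is at least $(t-s)/2$. Cut a chain counted by $F_{j+1}(s,t)$ at its interior points of level $j$. If there are $m$ of them, apply the claim for $j$ to the $m+1$ pieces, then \eqref{eq:size}, and then \eqref{eq:conv} $m$ times. This gives
\[
F_{j+1}(s,t)\le\sum_{m\ge0}c_j^{m+1}(\Gamma_0/\Gamma)^m(t-s)^{-\alpha}=c_{j+1}(t-s)^{-\alpha}.
\]
Finally, $M=d_{J+1}$, $Y_M=F_{J+1}(0,M)$ and $c_{J+1}=2$.
\end{proof}

We can now show that a block tolerates relative errors of inverse polylogarithmic size.

\begin{lemma}[Perturbed blocks]\label{lem:robust}
There is $C_1\ge1$, depending only on $k$, such that the following holds with $\theta=1/(C_1(J+1)^3)$. Let $\mathbf 0\preceq\bA\preceq\bI$ be symmetric, $\hA=\bA+B^{-1}\bI$ and $\|\bu\|_{\hA}=\|\hA^{1/2}\bu\|$. Let $\bv$ be a vector, $\nu\ge0$ and $1\le T\le M$. Suppose that $\bu_1=\mathbf 0$ and, for $1\le t<T$,
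\[
\bu_{t+1}=\bu_t+a_t(\bv-\bA\bu_t+\bxi_t),\qquad\|\bxi_t\|\le\theta\|\bv-\bA\bu_t\|+\nu.
\]
Put $E=\|\hA^{-1/2}\bv\|$, $\bar\nu=\sqrt B\,\nu/\theta$ and $\bar E=E+\bar\nu$. Then
\begin{equation}\label{eq:robustA}
\sum_{t=1}^{\min\{T,M-1\}}a_t\|\bu_t\|_{\hA}\le C_1B\bar E.
\end{equation}
If $T=M$, then also
\begin{equation}\label{eq:robustB}
\|\bu_M\|_{\hA}\le C_1\bar E,\qquad \tfrac12\bu_M^\top\bA\bu_M-\bv^\top\bu_M\le-\tfrac15E^2+\bar\nu^2.
\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $C_1$. Let $\bu_t^\circ$ be the sequence obtained with all $\bxi_t=\mathbf 0$. Then
\[
\bv-\bA\bu_t^\circ=P_{0,t}(\bA)\bv,\qquad \bu_t^\circ=f_t(\bA)\bv,\qquad f_t(\lambda)=\frac{1-P_{0,t}(\lambda)}{\lambda},
\]
where $f_t$ is a polynomial. For $\lambda\le1/B$, all factors of $P_{0,t}$ lie in $[0,1]$, so $0\le f_t\le B$. For $\lambda\ge1/B$, Lemma~\ref{lem:partial} gives $|f_t|\le C/\lambda$. Together with Lemma~\ref{lem:partial} and $\|\hA^{-1/2}\|\le\sqrt B$, this yields
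\begin{equation}\label{eq:unpert}
\|\bu_t^\circ\|_{\hA}\le CE,\qquad\|\bv-\bA\bu_t^\circ\|\le C\sqrt B\,E\,Y_t.
\end{equation}

We prove by induction on $t\le T$ that
\begin{equation}\label{eq:diff}
\|\hA(\bu_t-\bu_t^\circ)\|\le\frac{\sqrt B\,\bar E}{8\Gamma}\,Y_t.
\end{equation}
Suppose that this holds at all $s<t$. By \eqref{eq:unpert} and $\nu\le4\theta\sqrt B\,\bar\nu Y_s$, we have $\|\bxi_s\|\le C\theta\sqrt B\,\bar EY_s$. Since $\bu_t-\bu_t^\circ=\sum_{0<s<t}a_sP_{s,t}(\bA)\bxi_s$, Lemmas~\ref{lem:partial} and~\ref{lem:Y} give
\[
\|\hA(\bu_t-\bu_t^\circ)\|\le C\theta\sqrt B\,\bar E\sum_{0<s<t}U(s,t)a_sY_s\le C\theta\Gamma^2\sqrt B\,\bar EY_t.
\]
As $\theta\Gamma^3=8\Gamma_0^3/C_1$, the induction closes when $C_1$ is large.

By \eqref{eq:diff}, $\|\bu_t-\bu_t^\circ\|_{\hA}\le B\bar EY_t/(8\Gamma)$. Lemma~\ref{lem:Y} and \eqref{eq:unpert} now give \eqref{eq:robustA} for large $C_1$. If $T=M$, they also give $\|\bu_M-\bu_M^\circ\|_{\hA}\le\bar E/8$ and the first part of \eqref{eq:robustB}.

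Let $\psi(\bu)=\frac12\bu^\top\bA\bu-\bv^\top\bu$. By Lemma~\ref{lem:whole}, $0\le P_J(\lambda)\le1/(1+B\lambda)$, so $f_M(\lambda)\ge1/(\lambda+B^{-1})$. Therefore
\[
\psi(\bu_M^\circ)=-\tfrac12\bv^\top f_M(\bA)\bigl(\bI+P_J(\bA)\bigr)\bv\le-\tfrac12E^2,\qquad
\|\hA^{-1/2}\nabla\psi(\bu_M^\circ)\|=\|\hA^{-1/2}P_J(\bA)\bv\|\le E.
\]
Expanding $\psi$ at $\bu_M^\circ$ and using $\bar E^2\le2E^2+2\bar\nu^2$,
\[
\psi(\bu_M)\le-\tfrac12E^2+\tfrac18\bar E^2+\tfrac1{128}\bar E^2\le-\tfrac15E^2+\bar\nu^2.\qedhere
\]
\end{proof}

We return to GD, with the notation of Appendix~\ref{app:geo}. Besides $\Psi_t$ we track
\[
D_t=\sum_{s<t}h_s\bigl(\|\bg_s\|+\|\be_s\|_\infty\bigr).
\]
By \eqref{eq:dual}, \eqref{eq:r} and $q_{0,i}\le1$,
\begin{equation}\label{eq:decay}
q_{t,i}\le\exp(D_t-\delta_iH_t).
\end{equation}

\begin{lemma}[One block of GD]\label{lem:block}
Let $C_\ast$ be large enough, depending only on $p$. Consider a block of the schedule that runs from time $t_0$ to time $t_1$, and put $H=H_{t_0}\ge H_\ast$. Suppose that
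\[
\Psi_{t_0}\le2\mu\qquad\text{and}\qquad D_{t_0}\le30C_1\sqrt{\mu H}.
\]
Then every step of the block increases every margin, $\|\bq_t\|_1\le1/3$ for $t_0\le t\le t_1$, and
\[
\Psi_{t_1}\le\Psi_{t_0}+H^{-2},\qquad D_{t_1}\le30C_1\sqrt{\mu H_{t_1}}.
\]
\end{lemma}

\begin{proof}
Let the block be $W_J$. Relabel the times $t_0,\dots,t_1$ as $1,\dots,M$, so that the multipliers are $a_1,\dots,a_{M-1}$. Write $\bq$, $\bg$ and $\br$ for the values at the start of the block. Put
\[
\sigma=2\sqrt{\mu/H},\qquad\tau=e^{-\sqrt H},\qquad\chi=H/H_\ast\ge1.
\]

\emph{Step 1: choice of $C_\ast$.}
By \eqref{eq:J}, $B\le\chi^\beta\le\sqrt H$ and $J\le\ln\chi$. Hence $B\sigma\le2\rho\,C_\ast^{-1/2}\chi^{\beta-1/2}$. Since $\beta<1/2$, the function $(1+\ln\chi)^3\chi^{\beta-1/2}$ is bounded on $[1,\infty)$. For large $C_\ast$ we therefore have
\begin{equation}\label{eq:small}
B\sigma\le\frac{\theta\rho}{100k^2C_1}.
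\end{equation}
Since $H\ge C_\ast$, any fixed power of $H$ times $\tau$ can also be made as small as we like. In particular we may assume $H\tau\le1$, which gives $\sqrt H\,\tau\le\sigma$. Finally $\rho\sqrt H\ge1$, so $\omega_t\le\tau$ throughout the block.

\emph{Step 2: the start of the block.}
The hypothesis gives $\Delta(\bq)\le\sigma^2/2$, so $\|\bg\|\le\sigma$ and $\bdel^\top\bq\le\sigma^2/2$. From $\gamma\|\bq\|_1\le\|\bZ^\top\bq\|\le\gamma/8+\sigma$ and $\sigma\le\rho$ we get $\|\bq\|_1\le1/4$.

Call $i$ \emph{active} if $B\delta_i\le\theta/4$. For an inactive $i$, \eqref{eq:small} gives $\delta_iH\ge25C_1\sigma H=50C_1\sqrt{\mu H}$. By \eqref{eq:decay} and $\ln n\le\mu\le\sqrt{\mu H}$,
\begin{equation}\label{eq:inactive}
\sum_{i\text{ inactive}}q_i\le n\,e^{-20\sqrt{\mu H}}\le\tau^2.
\end{equation}
Define
\[
\bQ=\operatorname{diag}(\bq),\qquad\bA=\bQ^{1/2}\bK\bQ^{1/2},\qquad\bv=\bQ^{1/2}\br,\qquad\bu_t=\bQ^{-1/2}(\bq_t-\bq).
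\]
The matrix $\bA$ is positive semidefinite with trace at most $1/4$. We have the exact relations
\begin{equation}\label{eq:exact}
\bQ^{1/2}\br_t=\bv-\bA\bu_t,\qquad
\|\bg_t-\bg\|^2=\bu_t^\top\bA\bu_t,\qquad
\Delta(\bq_t)-\Delta(\bq)=\tfrac12\bu_t^\top\bA\bu_t-\bv^\top\bu_t.
\end{equation}
Since $\bA=(\bQ^{1/2}\bZ)(\bQ^{1/2}\bZ)^\top$, we have $\|\hA^{-1/2}\bQ^{1/2}\bZ\|\le1$. By \eqref{eq:r} and \eqref{eq:inactive},
\[
E=\|\hA^{-1/2}\bv\|\le\|\bg\|+\Bigl(B\sum_iq_i\delta_i^2\Bigr)^{1/2}\le\sigma+\bigl(\sigma^2/8+B\tau^2\bigr)^{1/2}\le2\sigma.
\]

\emph{Step 3: the interior of the block.}
We prove by induction on $T\in\{1,\dots,M\}$ that
\begin{equation}\label{eq:boot}
\sum_{0<t<T}a_t\bigl(\|\bg_t\|+\|\be_t\|_\infty\bigr)\le5C_1B\sigma.
\end{equation}
The case $T=1$ is trivial. Assume \eqref{eq:boot} for some $T$. Its right side is at most $\theta/4$. By \eqref{eq:dual} and \eqref{eq:r},
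\begin{equation}\label{eq:logratio}
-B\delta_i-\theta/4\le\ln(q_{t,i}/q_i)\le\theta/4\qquad\text{for }t\le T.
\end{equation}
For $t\le T$ it follows that $\|\bq_t\|_1\le e^{1/4}/4\le1/3$, $\|\br_t\|_\infty\le1$ and $\|\be_t\|_\infty\le\tau$.

For $t<T$, the mean value theorem gives $q_{t+1,i}-q_{t,i}=a_t\bar q_{t,i}(r_{t,i}+e_{t,i})$ with $\bar q_{t,i}$ between $q_{t,i}$ and $q_{t+1,i}$. By \eqref{eq:exact},
\[
\bu_{t+1}=\bu_t+a_t(\bv-\bA\bu_t+\bxi_t),\qquad
\xi_{t,i}=\sqrt{q_i}\,\Bigl[\Bigl(\frac{\bar q_{t,i}}{q_i}-1\Bigr)r_{t,i}+\frac{\bar q_{t,i}}{q_i}\,e_{t,i}\Bigr].
\]
By \eqref{eq:logratio}, the ratio $\bar q_{t,i}/q_i$ lies in $(0,2]$ for all $i$, and within $\theta$ of $1$ for active $i$. Using \eqref{eq:inactive} for the inactive indices, we obtain
\[
\|\bxi_t\|\le\theta\|\bv-\bA\bu_t\|+2\tau.
\]
So Lemma~\ref{lem:robust} applies up to time $T$ with $\nu=2\tau$. Since $\theta\ge B\sigma$, we have $\bar\nu\le\sqrt H\,\tau\le\sigma$ and $\bar E\le3\sigma$. If $T<M$, then \eqref{eq:robustA} and \eqref{eq:exact} give
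\[
\sum_{t=1}^{T}a_t\bigl(\|\bg_t\|+\|\be_t\|_\infty\bigr)\le B\sigma+3C_1B\sigma+B\tau\le5C_1B\sigma.
\]
This completes the induction, and Lemma~\ref{lem:robust} applies with $T=M$.

By \eqref{eq:size}, \eqref{eq:boot} and \eqref{eq:small}, each step of the block has $\|\bg_t\|+\|\be_t\|_\infty\le5k^2C_1B\sigma\le\rho/2$. By \eqref{eq:margins}, it increases every margin. The bound on $D_{t_1}$ follows from \eqref{eq:boot} and
\[
5C_1B\sigma\le30C_1\sqrt\mu\,\bigl(\sqrt{H+B}-\sqrt H\bigr).
\]

\emph{Step 4: the end of the block.}
By \eqref{eq:robustB} and \eqref{eq:exact},
\[
\Delta(\bq_M)-\Delta(\bq)\le-E^2/5+\bar\nu^2.
\]
For $\Phi$, apply \eqref{eq:Phi} with $x_i=\sum_{0<t<M}a_t(r_{t,i}+e_{t,i})$. By \eqref{eq:inner} and \eqref{eq:robustA}, the first sum in \eqref{eq:Phi} is at most
\[
-B\Delta(\bq)-\tfrac12B\|\bg\|^2+C_1B\bar E\|\bg\|+B\tau\le-B\Delta(\bq)+\tfrac12C_1^2B\bar E^2+B\tau.
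\]
In the second sum, an active index has $|x_i|\le1/2$, so $e^{x_i}-1-x_i\le(e^{x_i}-1)^2$. The active indices thus contribute at most $\|\bu_M\|^2\le B\|\bu_M\|_{\hA}^2\le C_1^2B\bar E^2$. By \eqref{eq:inactive} and \eqref{eq:logratio}, the inactive indices contribute at most $(B+2)\tau^2$. Combining these bounds with $\bar\nu^2\le H\tau^2$,
\begin{align*}
\Psi_{t_1}-\Psi_{t_0}
&=\Phi(\bq_M)-\Phi(\bq)+B\Delta(\bq)+(H+B+2)\bigl(\Delta(\bq_M)-\Delta(\bq)\bigr)\\
&\le\bigl(3C_1^2B-H/5\bigr)E^2+CH^2\tau.
\end{align*}
Since $B\le\sqrt H$ and $H\ge C_\ast$, for large $C_\ast$ the first term is nonpositive and the second is at most $H^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Theorem~\ref{thm:sqrt} covers the first $T_1$ steps, and Lemma~\ref{lem:unit} covers the next $H_\ast$. At $t=H_\ast$ that lemma gives $\Psi_t\le\mu$ and
\[
D_t\le\sum_{s<t}\Bigl(\sqrt{2\mu/(s+2)}+\omega_s\Bigr)\le2\sqrt{2\mu t}+1\le30C_1\sqrt{\mu H_t}.
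\]
The values of $H$ at the starts of the blocks are at least $2$ and differ by at least $1$. The increments $H^{-2}$ in Lemma~\ref{lem:block} therefore sum to at most $1\le\mu$, and by induction that lemma applies to every block. Hence the loss never increases, and by \eqref{eq:lossq},
\begin{equation}\label{eq:final}
\calL(\bar\bw_t)\le e^{-\rho H_t}/n\qquad\text{for all }t\ge0.
\end{equation}

It remains to bound $H_t$ from below. For $t\le H_\ast$ we have $H_t=t$. Consider a block that takes $\chi=H/H_\ast$ to $\chi'=\chi+B/H_\ast\le2\chi$. By \eqref{eq:J}, $B\ge\chi^\beta/\Lambda$. Since $\beta(1-1/\alpha)=1-1/p$, the length of the block is at most
\[
2B^{1/\alpha}=2B\cdot B^{-(1-1/\alpha)}\le2\Lambda B\,\chi^{-(1-1/p)}\le CH_\ast\bigl((\chi')^{1/p}-\chi^{1/p}\bigr).
\]
Summing over this block and the earlier ones shows that every time $t$ in the block satisfies $t\le CH_\ast\chi^{1/p}$. Thus $H_t\ge H_\ast\chi\ge C^{-1}H_\ast(t/H_\ast)^p$. Substituting into \eqref{eq:final} proves the theorem.
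\end{proof}

\subsection{A Lower Bound for Monotone Schedules}\label{app:lower}

For $|\varphi|\le2^{-8}$, let $\bz_1,\bz_2,\bz_3\in\R^3$ be unit vectors with
\[
\bz_1^\top\bz_2=\bz_2^\top\bz_3=-\tfrac14,\qquad\bz_1^\top\bz_3=\varphi.
\]
They exist because this Gram matrix is diagonally dominant. Their sum has norm at most $3/2$ and inner product at least $1/2$ with each of them. Any dataset made of copies of these vectors therefore has margin at least $1/3$. We write $f_i$ for the fraction of the data equal to $\bz_i$, which must be a multiple of $1/n$. Put $\Sigma_\ast=\exp(2^{14})$.

\begin{lemma}\label{lem:stepbound}
Let $\gamma\le1/3$ and $\Sigma_\ast\le\Sigma_t\le n$. If $\calL(\bw_{t+1})\le\calL(\bw_t)$ on every dataset in $\calD(n,\gamma)$, then $\eta_t\le2^{23}\,\Sigma_t/\ln\Sigma_t$.
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma_t$, $\eta=\eta_t$ and $\lambda=\ln\Sigma\ge2^{14}$. Since $2^{-14}\lambda/\Sigma\ge1/n$, there is a multiple $f$ of $1/n$ in $[2^{-15}\lambda/\Sigma,\ 2^{-14}\lambda/\Sigma]$. Take
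\[
f_2=f,\qquad f_3=32f,\qquad f_1=1-33f\ge\tfrac12.
\]
It suffices to prove $\eta f\le2^8$.

\emph{The state at time $t$.}
We have $\bw_t=\sum_iA_i\bz_i$ with $A_i=f_i\sum_{s<t}\eta_s|\ell'(\bz_i^\top\bw_s)|$. Thus $A_2\le2^{-14}\lambda$ and $A_3\le2^{-9}\lambda$. Moreover $A_1\ge\lambda/2$. Otherwise $\bz_1^\top\bw_s\le A_1+2^{-8}A_3\le3\lambda/4$ for all $s<t$, which would give $A_1\ge\Sigma^{1/4}/4>\lambda/2$.

Let $m_i=\bz_i^\top\bw_t$. These estimates show that $m_1>0>m_2$ for every $\varphi$. The third margin, $m_3=\varphi A_1-A_2/4+A_3$, is at most $0$ at $\varphi=-2^{-8}$ and at least $2^{-10}\lambda\ge16$ at $\varphi=2^{-8}$. The margins at time $t$ depend continuously on the Gram matrix, so we can fix $\varphi$ with $m_3=7$.

Put $c_i=f_i|\ell'(m_i)|$. Then
\[
f_1\ell(m_1)\le2c_1,\qquad f/2\le c_2\le f,\qquad c_3\le f_3\ell(m_3)\le32e^{-7}f\le f/32.
\]
Step $t$ changes $m_2$ by $\eta(-c_1/4+c_2-c_3/4)$ and $m_3$ by $\eta(\varphi c_1-c_2/4+c_3)$.

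\emph{Case 1: $c_1\ge8f$.}
The margin $m_2$ falls by at least $\eta c_1/8$. By convexity, the contribution of the second group to the loss rises by at least $\eta fc_1/16$. The other two groups contribute at most $3c_1$ before the step. Since the loss does not increase, $\eta f\le48$.

\emph{Case 2: $c_1<8f$.}
The margin $m_3$ falls by at least $\eta f/16$. Since $\ell(m)\ge-m$, the third group contributes at least $2\eta f^2-224f$ after the step. The margin $m_2$ rises by at most $\eta f$, so the contribution of the second group falls by at most $\eta f^2$. The first and third groups contribute at most $17f$ before the step. Since the loss does not increase, $2\eta f^2-224f\le\eta f^2+17f$, that is, $\eta f\le241$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_0=e^{-\Sigma_\ast}/32$. For small enough $c$, the hypothesis $1\le c\ln^2n$ implies $n\ge1/f_0$.

We first bound the steps with $t<T$ and $\Sigma_t\le\Sigma_\ast$. Use only $\bz_1$ and $\bz_2$, with $f_2\in[f_0/2,f_0]$. Since $\|\bw_t\|\le\Sigma_\ast$, we have $f_1|\ell'(\bz_1^\top\bw_t)|\ge e^{-\Sigma_\ast}/4=8f_0$. Step $t$ thus lowers the second margin by at least $\eta_tf_0$, and
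\[
f_2(\eta_tf_0-\Sigma_\ast)\le\calL(\bw_{t+1})\le\ln2.
\]
Hence $\eta_t$ is at most an absolute constant.

Put $\lambda_t=\ln(e+\Sigma_t)$. Together with Lemma~\ref{lem:stepbound}, this gives an absolute constant $C'$ such that $\eta_t\le C'(e+\Sigma_t)/\lambda_t$ whenever $t<T$ and $\lambda_t\le\ln n$. For such $t$,
\[
\lambda_{t+1}\le\lambda_t+C'/\lambda_t,\qquad\text{so}\qquad\lambda_{t+1}^2\le\lambda_t^2+2C'+C'^2.
\]
If $c\le(1+C')^{-2}$, induction gives $\lambda_t^2\le(1+C')^2T\le\ln^2n$ for all $t\le T$.

Finally, take a dataset made of two orthonormal vectors, so that its margin is $1/\sqrt2$. Give the second vector a fraction $f\in[\frac12e^{-\lambda_T},e^{-\lambda_T}]$, which is possible because $e^{-\lambda_T}\ge1/n$. Its margin at time $T$ is at most $f\Sigma_T\le1$. Therefore
\[
\calL(\bw_T)\ge\tfrac12\ell(1)\,e^{-\lambda_T}\ge\exp(-C\sqrt T)
\]
for an absolute constant $C$.
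\end{proof}

\begin{remark}\label{rem:third}
The datasets of Lemma~\ref{lem:stepbound} have $m_2\le-\lambda/16$, and hence $\calL(\bw_t)\ge2^{-19}\ln^2(\Sigma_t)/\Sigma_t$. Suppose that, for some $\gamma\le1/3$, a schedule ensures $\eta_t\calL(\bw_t)\le1$ on $\calD(n,\gamma)$ for all $n$. Then $\eta_t=\bigO(\Sigma_t/\ln^2\Sigma_t)$ once $\Sigma_t\ge\Sigma_\ast$, and $\eta_t\le1/\ell(\Sigma_\ast)$ before that. This forces $\ln(e+\Sigma_t)=\bigO(t^{1/3})$. By the last paragraph of the preceding proof, the exponent $1/3$ of \citet{kale2026} is optimal under their invariant.
\end{remark}

\section{Results Adapted from Prior Works}\label{app:adapted}

The proof below combines the comparator used by \citet{wu2024} and \citet{kale2026} with a variable-step form of a known potential for the gradient norm \citep[see][]{taylor2019}.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $\nabla_s=\nabla\calL(\bw_s)$, and suppose that $\eta_sG(\bw_s)\le1/3$. By \eqref{eq:props}, $\|\bw_{s+1}-\bw_s\|\le1/3$, and on the segment between these points
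\[
\mathbf 0\preceq\eta_s\nabla^2\calL\preceq\tfrac13e^{1/3}\,\bI\preceq\tfrac12\bI.
\]
We have $\nabla_{s+1}=(\bI-\eta_s\bar{\mathbf H})\nabla_s$, where $\bar{\mathbf H}$ is the average Hessian on the segment. This identity and Taylor's formula give
\[
\|\nabla_{s+1}\|\le\|\nabla_s\|,\qquad\calL(\bw_{s+1})\le\calL(\bw_s)-\tfrac34\eta_s\|\nabla_s\|^2.
\]
This proves the first part.

For the second part, let $\bu=\gamma^{-1}\ln(S)\,\bw^\star$, so that $\calL(\bu)\le1/S$. Define
\[
V_s=\|\bw_s-\bu\|^2+2\Sigma_s\bigl(\calL(\bw_s)-\calL(\bu)\bigr).
\]
By convexity and the two inequalities above, for $s<t$,
\[
V_{s+1}-V_s\le\bigl(\eta_s^2-\tfrac32\eta_s\Sigma_{s+1}\bigr)\|\nabla_s\|^2\le-\tfrac12\bigl(\Sigma_{s+1}^2-\Sigma_s^2\bigr)\|\nabla_t\|^2.
\]
Summing over $s<t$,
\[
\|\bw_t-\bu\|^2+2\Sigma_t\calL(\bw_t)+\tfrac12\Sigma_t^2\|\nabla_t\|^2\le\|\bu\|^2+2\Sigma_t\calL(\bu)\le\frac{3\ln^2S}{\gamma^2}.
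\]
With \eqref{eq:props}, this gives
\[
\|\bw_t\|\le\frac{(1+\sqrt3)\ln S}{\gamma},\qquad
\gamma^2\Sigma_t\,\calL(\bw_t)\le\tfrac32\ln^2S,\qquad
\gamma^2\Sigma_t\,G(\bw_t)\le\sqrt6\,\ln S.
\]
Finally, $e\,G(\bw_t)\le e\,\calL(\bw_t)\le e\ln2<2$ and $\ln S\ge1$. Since $S=e+\gamma^2\Sigma_t$, we obtain $S\,\calL(\bw_t)\le4\ln^2S$ and $S\,G(\bw_t)\le5\ln S$.
\end{proof}

\end{document}
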